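# Demand Response With a Single Meter: Logarithmic Regret Under Coprime User Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the randomness of customers' responses to prices can substitute for metering them individually. The setting is the nodal pricing model of Cavraro, Bernstein, and Dall'Anese. Responses are independent and bounded, their means are linear in the price, their distributions are otherwise unknown, and only the total power is read, without error. The answer depends on whether the Laplace transforms of the responses at the optimal prices are pairwise coprime, in a uniform sense. Under continuity and nondegeneracy conditions at an interior optimum, the minimax regret over a small total-variation neighborhood is of order $\log T$ if they are coprime, and of order $\sqrt T$ if they are not. The order $\log T$ cannot be improved even with a meter at every node. It is attained through an explicit estimator that, given rough pilot estimates, recovers all nodal means from readings of their sum at the parametric rate. Coprimeness is generic among responses consisting of a density and atoms at both load limits. The constants in the upper bounds grow at least exponentially with the number of nodes behind the meter.

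## I. Introduction

Price-based demand response (DR) asks a system operator to steer loads that it neither controls nor, in many feeders, observes. Prices can differ from node to node, while real-time measurements are often confined to the substation.

Cavraro, Bernstein, and Dall'Anese [1] model the flexible load at each of $N$ nodes as a bounded random variable whose distribution depends on the local price, in the manner of performative prediction [2]. Their feedback algorithm combines substation readings with a fixed guess of the $N$ price sensitivities. Its error bound has a floor, with one term due to the guess and one due to the customers' randomness.

Only means enter the design of that algorithm. At a fixed price vector, the mean substation power gives one equation in $N$ unknowns. This suggests that the operator must either install more meters or spend many rounds at suboptimal prices. The *distribution* of the substation power, however, contains much more than one number. This paper asks whether the customers' randomness can do the work of the missing meters, even when the operator has no model of it.

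Existing learning methods obtain their information elsewhere. The DR policies in [3], [4] use one common price and need only an aggregate demand curve; the logarithmic regret in [3] also relies on varying targets. In parametric dynamic pricing, regret is of order $\sqrt T$ in general, and of order $\log T$ when the demand at a single price identifies the parameter [5], [6]. Performative regret minimization [7] samples the full response. Among recent DR methods, [8] observes nodal responses and perturbs the incentives at every iteration, while [9] uses aggregate loads with persistent excitation.

We show that, under the assumptions of Sections II and III, one meter achieves the same order of local minimax regret as $N$ meters exactly when the nodal responses are coprime. The policy uses no parametric family, no smoothness of densities, and only $O(\log T)$ probing rounds. To our knowledge, neither this criterion nor a logarithmic guarantee in this setting was known. Coprimeness is tied to saturation: at each of the two load limits, all nodes but possibly one must have an atom.

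Several ideas are borrowed. Splitting a convolution by allocating the zeros of its transform is classical in probability [10] and in blind deconvolution [11]; see [12] for multivariate deconvolution with unknown noise. Our coprimeness margin is a corona-type condition [13]. Replacing sums over zeros by integrals of a log-modulus is familiar from random matrix theory [14]. The last step of the $\sqrt T$ lower bound follows the uninformative-price argument of [6].

Sections II and III give the model and the learning problem. Section IV presents the algorithm and the regret bounds, Section V works out examples, and Section VI concludes. Proofs are in the Appendix.

*Notation:* Vectors are in boldface, $\mathbf e_n$ is a coordinate vector, and $[\cdot]_{I}$ is the projection onto $I$. For measures, $*$ is convolution, $\|\nu\|_{\rm TV}=|\nu|(\mathbb R)$, and $\mathsf D_v$ is the unit mass at $v$. Complex numbers are written $z=\sigma+i\omega$, with Laplacian $\Delta$ and area element $dA$. Positive constants $c,C$ may change from line to line and never depend on $T$.

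## II. Model and Substation Measurements

Consider $N\ge2$ nodes. In round $t$ the operator dispatches price adjustments $\mathbf x(t)\in\mathcal X=[0,x_{\max}]^N$. The substation power is
$$p_0(t)=\mathbf s^\top(\hat{\mathbf d}+\mathbf w(t)),$$
where $s_n>0$, $\hat{\mathbf d}$ is the constant inflexible load net of generation, and $\mathbf w(t)$ is the flexible load.

**Assumption 1.** Given the past and $\mathbf x(t)$, the loads $w_n(t)$ are independent. The law of $w_n(t)$ depends only on $n$ and $x_n(t)$, is carried by $[0,\delta_n]$, and has mean $\delta_n-\beta_nx_n(t)$. The operator knows $\mathbf s$, $\hat{\mathbf d}$ and $\boldsymbol\delta$, and observes $p_0(t)$ exactly. □

**Remark 1.** The load range, the linear mean, and the expression for $p_0$ come from [1]. We also require independence, exact readings, known $\delta_n$, and the option of leaving a node's price unchanged. □

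Put $a_n=s_n\delta_n/2$, and define
$$v_n=s_n(\delta_n/2-w_n)\in[-a_n,a_n],\qquad y=\sum_n v_n .$$
Observing $p_0$ is the same as observing $y$, and $\mathbb E v_n=-a_n+s_n\beta_nx_n$.

Let $Q_n(x)$ be the law of $v_n$ at price $x$. An *instance* $Q$ is any measurable family of such laws satisfying Assumption 1. Its sensitivity vector $\boldsymbol\beta$ lies in $\mathcal B=\prod_n[0,\bar\beta_n]$, where $\bar\beta_n=\delta_n/x_{\max}$.

If $x_m=0$, then $v_m=-a_m$ almost surely. Dispatching $x\,\mathbf e_n$ therefore reveals one sample of $Q_n(x)$. We call this a *probe* of node $n$. A probe suspends DR at all other nodes, so probes should be rare.

## III. A Regret Formulation

Maximizing the regularized Lagrangian of [1] over the nonnegative multiplier gives, up to a constant,
$$F_{\boldsymbol\beta}(\mathbf x)=\sum_n\Big[\big(\beta_n+\tfrac\kappa2\big)x_n^2+(\beta_n\alpha_n-d_n^{\rm pre})x_n\Big]+\frac1{2\eta}\Big(\tilde p_0-\sum_ns_n\beta_nx_n\Big)_+^2 .$$
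Here $\kappa,\eta>0$, $\mathbf d^{\rm pre}=\hat{\mathbf d}+\boldsymbol\delta$, and $\tilde p_0$ is the requested reduction. The coefficient $\alpha_n$ is the retail rate minus $s_n$ times the utility's energy cost. All of these are known.

The minimizer $\mathbf x^\star(\boldsymbol\beta)$ over $\mathcal X$ is the optimal price of [1]. The regret of a possibly randomized policy is
$$\mathrm{Reg}_T(Q)=\mathbb E\sum_{t=1}^T\big[F_{\boldsymbol\beta}(\mathbf x(t))-F_{\boldsymbol\beta}(\mathbf x^\star(\boldsymbol\beta))\big].$$
Let $\mathcal U_r(Q)$ be the set of instances $Q'$ with $\sup_{n,x}\|Q'_n(x)-Q_n(x)\|_{\rm TV}\le r$. The *local minimax regret* is
$$\mathcal R_T(Q,r)=\inf_{\rm policies}\ \sup_{Q'\in\mathcal U_r(Q)}\mathrm{Reg}_T(Q').$$

For a law $P$ on $[-a_n,a_n]$, define the Laplace transform and its normalization by
$$M_P(z)=\int e^{zv}\,dP(v),\qquad \Phi_P(z)=\frac{M_P(z)}{2\cosh(a_n\sigma)} .$$
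Then $|\Phi_P|\le1$, $\Phi_P(0)=1/2$, and $|\Phi_P-\Phi_{P'}|\le\|P-P'\|_{\rm TV}$. By dominated convergence,
$$|\Phi_P(\sigma+i\omega)|\to P(\{\pm a_n\})\quad\text{as }\sigma\to\pm\infty,\text{ uniformly in }\omega. \tag{1}$$

The *coprimeness margin* of laws $P_1,\dots,P_N$ is
$$\gamma=\min_{n\ne m}\gamma_{nm},\qquad \gamma_{nm}=\inf_{z\in\mathbb C}\max\{|\Phi_{P_n}(z)|,|\Phi_{P_m}(z)|\}. \tag{2}$$
The laws are *coprime* if $\gamma>0$. This means that no two normalized transforms vanish together, either at a point or along a sequence tending to infinity.

Fix an instance $Q$ and write $\mathbf x^\star=\mathbf x^\star(\boldsymbol\beta)$. Let $\gamma^\star$ be the margin of the laws $Q_n(x_n^\star)$.

**Assumption 2.** For each $n$, $x_n^\star>0$ and $x\mapsto Q_n(x)$ is continuous in total variation at $x^\star_n$. □

The next assumption is used only for lower bounds.

**Assumption 3.** For each $n$, $0<\beta_n<\bar\beta_n$, $0<x_n^\star<x_{\max}$, $\kappa x_n^\star\ne d_n^{\rm pre}$, and $Q_n(x_n^\star)$ has infinite support. □

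The conditions on $x_n^\star$ ensure that the optimal prices depend on the sensitivities to first order.

## IV. Online Pricing Algorithm

### A. Estimator and algorithm

The construction is motivated by a classical formula, which the proofs do not use. If the support of $P$ contains both endpoints, its mean is $-\sum\operatorname{Re}(1/\zeta)$, summed over the zeros $\zeta$ of $M_P$. The transform of $y$ is the product of the nodal transforms, so it contains the zeros of every node. Probes need only indicate which zeros belong to which node. Readings taken at the operating price can then locate those zeros accurately.

The following estimator does this without computing any zeros. Fix a smooth $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. The inputs are readings $y_1,\dots,y_\tau$ taken at one price vector, and rough *pilot* laws $\tilde P_n$ on $[-a_n,a_n]$. The pilots have means $\tilde\mu_n$ and transforms $\tilde M_n,\tilde\Phi_n$.

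Let $R=\sqrt\tau$. Let $g$ be the margin (2) of the pilots, with the infimum restricted to $|z|\le R$. Define
$$H=\operatorname{Re}\frac1z,\qquad \chi_n=\theta\Big(\frac{|\tilde\Phi_n|}{g}\Big),\qquad \rho=\theta\Big(\frac{|z|}{R}\Big),\qquad K_n=\rho\,\Delta(\chi_nH).$$
With $\hat M(z)=\tau^{-1}\sum_je^{zy_j}$ and $\tilde M=\prod_m\tilde M_m$, the estimate of $\mathbb Ev_n$ is
$$\hat\mu_n=\tilde\mu_n-\frac1{2\pi}\int_{\mathbb C}K_n\,\Big[\log\frac{|\hat M|}{|\tilde M|}\Big]_{[-N,N]}\,dA. \tag{3}$$

**Algorithm 1.**

*Initialization:* Choose an integer $L\ge1$ and $\mathbf x^1\in\mathcal X$.

*Operation:* For epochs $k=1,2,\dots$, repeat:

- **[S1]** Probe each node $L$ times at price $x_{\max}$. Let $\check\beta_n^k$ be the average of $(v_n+a_n)/(s_nx_{\max})$ over all [S1] probes of node $n$ so far.
- **[S2]** Probe each node $n$ another $L$ times at price $x_n^k$. Let $\tilde P_n$ be the empirical law of its [S2] probes in the epochs $j$ with $k/2<j\le k$.
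- **[S3]** Dispatch $\mathbf x^k$ for $\tau=2^k$ rounds and compute (3).
- **[S4]** Let $\hat\beta_n^k$ be the projection of $(\hat\mu_n+a_n)/(s_nx_n^k)$ onto $[\check\beta_n^k-L^{-1/3},\check\beta_n^k+L^{-1/3}]\cap[0,\bar\beta_n]$. If $g=0$ or $x_n^k=0$, set $\hat\beta_n^k=\check\beta_n^k$.
- **[S5]** Set $\mathbf x^{k+1}=\mathbf x^\star(\hat{\boldsymbol\beta}^k)$.

### B. Discussion

A simpler strategy probes every node $\ell$ times and commits to the resulting prices. By (6) in the Appendix, its regret is at most $C(\ell+T/\ell)$. Taking $\ell=\lceil\sqrt T\rceil$ gives regret $C\sqrt T$ on every instance.

Algorithm 1 makes only $O(L\log T)$ probes, whose averages have error of order $(L\log T)^{-1/2}$. Its accuracy comes from [S3], during which the prices do not move. Some labeling information is nevertheless needed: exchanging the laws of two nodes with equal $a_n$ leaves the law of $y$ unchanged.

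### C. Regret

We first show that pilots of constant accuracy yield the parametric rate.

**Proposition 1 (Nodal means from aggregate readings).** Let $P_n$ be laws on $[-a_n,a_n]$ with means $\mu_n$ and margin at least $\gamma>0$. Let $y_1,\dots,y_\tau$ be independent with law $P_1*\dots*P_N$. Suppose that the pilots are fixed and satisfy $|\tilde\Phi_n-\Phi_{P_n}|\le\gamma/9$ on $|z|\le\sqrt\tau$ for every $n$. Then
$$\mathbb E(\hat\mu_n-\mu_n)^2\le \frac{C}{\gamma^{2N+4}\,\tau},$$
where $C$ depends only on $N$, $a_1,\dots,a_N$, and $\theta$. □

**Proposition 2 (Coprime responses).** Let Assumptions 1 and 2 hold, and let $\gamma^\star>0$. There are $r,L_0,C>0$ such that Algorithm 1 with any $L\ge L_0$ satisfies
$$\sup_{Q'\in\mathcal U_r(Q)}\mathrm{Reg}_T(Q')\le CL\log T,\qquad T\ge2.$$
The choice $L=\lceil\log(k+1)\rceil$ in epoch $k$ needs no knowledge of $Q$ and gives $O(\log T\log\log T)$. □

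Additional meters cannot improve the order $\log T$.

**Proposition 3 (Nodal metering).** Let Assumptions 1 and 3 hold. For every $r>0$ there is $c>0$ such that $\mathcal R_T(Q,r)\ge c\log T$, even if policies observe every $w_n(t)$. □

Without coprimeness, the simple strategy of Section IV-B is already optimal in order.

**Proposition 4 (Responses that are not coprime).** Let Assumptions 1–3 hold, and let $\gamma^\star=0$. For every $r>0$ there is $c>0$ such that $\mathcal R_T(Q,r)\ge c\sqrt T$ for all large $T$. □

Together, these results answer the question of Section I. Under Assumptions 1–3, for every sufficiently small fixed $r>0$,
$$\mathcal R_T(Q,r)=\begin{cases}\Theta(\log T),&\gamma^\star>0,\\[2pt] \Theta(\sqrt T),&\gamma^\star=0.\end{cases} \tag{4}$$

**Remark 2 (Several meters).** Suppose that the nodes are partitioned into groups and the sum of the $v_n$ in each group is metered. Then (4) holds with the minimum in (2) taken over pairs in the same group. For the upper bound, apply (3) within each group, using the sample mean for a singleton. In the proof of Proposition 4, the readings of the other groups have the same conditional law under both alternatives.

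Hence, if any partition is allowed, the fewest meters giving logarithmic regret is the chromatic number of the graph that joins $n$ and $m$ when $\gamma_{nm}=0$ at the optimal prices. □

## V. Analytical Examples

### A. Saturating loads

If two nodes both lack an atom at the same load limit, then $\gamma=0$ by (1). This covers the additive-noise model of [1, Remark 1] when the noise has a density.

Saturation changes the picture. Clipping a variable with an everywhere positive density to the load range gives a law
$$P_n=q_n^-\mathsf D_{-a_n}+q_n^+\mathsf D_{a_n}+f_n(v)\,dv,\qquad q_n^\pm>0.$$
Let $\mathcal S_n$ be the set of all laws of this form, with $f_n\ge0$ integrable, that have a prescribed mean $\mu_n\in(-a_n,a_n)$.

**Proposition 5 (Genericity).** Coprime tuples form an open and dense subset of $\mathcal S_1\times\dots\times\mathcal S_N$ in total variation. □

### B. On/off loads

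Let all $a_n$ equal $a$. Suppose that node $n$ curtails fully with probability $q_n\in(0,1)$ and otherwise does nothing. Then
$$|\Phi_{P_n}(z)|\ge\Big|q_n-\frac{e^{-a\sigma}}{2\cosh a\sigma}\Big|,$$
with equality at $\omega=\pi/(2a)$. Therefore $\gamma=\frac12\min_{n\ne m}|q_n-q_m|$, and distinct curtailment probabilities suffice for coprimeness.

This example also shows what a single meter costs. Assume that the $q_n$ are distinct, let $S$ count the curtailing nodes, and put
$$\psi_n(S)=-\frac{q_n(1-1/q_n)^S}{\prod_{m\ne n}(1-q_m/q_n)} .$$
Since $\mathbb E_{\mathbf q'}(1-1/q_n)^S=\prod_m(1-q'_m/q_n)$, the map $\mathbf q'\mapsto\mathbb E_{\mathbf q'}\psi_n$ vanishes at $\mathbf q$ and has gradient $\mathbf e_n$ there. The $N$ scores are thus linearly independent, and they span the centered functions of $S\in\{0,\dots,N\}$. The Cramér–Rao bound for $q_n$, per reading, is therefore
$$\mathbb E\psi_n^2=q_n(1-q_n)\prod_{m\ne n}\Big(1+\frac{q_m(1-q_m)}{(q_n-q_m)^2}\Big). \tag{5}$$
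A dedicated meter gives $q_n(1-q_n)$. If all $q_m\in[1/4,3/4]$, the product in (5) is at least $(7/4)^{N-1}$. Exponential growth in $N$ is thus intrinsic to estimation at a fixed price.

## VI. Conclusion

Under Assumptions 1–3, customer randomness can replace nodal metering, in the order of the local minimax regret, exactly when the responses at the optimum are coprime. The constants confine the likely practical benefit to meters serving a few loads. The analysis uses independence, a constant inflexible load, and exact readings. It makes no claim for correlated customers or noisy meters.

## Appendix

### Preliminary bounds

The function $F_{\boldsymbol\beta}$ is $\kappa$-strongly convex, and $\nabla F_{\boldsymbol\beta}(\mathbf x)$ is Lipschitz on $\mathcal B\times\mathcal X$. Let $\mathbf x=\mathbf x^\star(\mathbf b)$, $\mathbf x'=\mathbf x^\star(\mathbf b')$, and $D=F_{\mathbf b'}-F_{\mathbf b}$. Then
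$$\tfrac\kappa2\|\mathbf x-\mathbf x'\|^2\le F_{\mathbf b'}(\mathbf x)-F_{\mathbf b'}(\mathbf x')\le D(\mathbf x)-D(\mathbf x')\le C\|\mathbf b-\mathbf b'\|\,\|\mathbf x-\mathbf x'\|.$$
The first inequality holds for every $\mathbf x\in\mathcal X$. It follows that
$$\|\mathbf x-\mathbf x'\|\le C\|\mathbf b-\mathbf b'\|,\qquad F_{\mathbf b'}(\mathbf x)-F_{\mathbf b'}(\mathbf x')\le C\|\mathbf b-\mathbf b'\|^2. \tag{6}$$

Now let Assumption 3 hold, and let $\mathbf b,\mathbf b'$ be near $\boldsymbol\beta$, so that $\mathbf x,\mathbf x'$ are interior. Put $\lambda=\eta^{-1}(\tilde p_0-\sum_n s_nb_nx_n)_+$, and define $\lambda'$ likewise with $\mathbf b'$ and the same $\mathbf x$. Since $\nabla F_{\mathbf b}(\mathbf x)=0$,
$$\partial_nF_{\mathbf b'}(\mathbf x)=(b_n'-b_n)\frac{d_n^{\rm pre}-\kappa x_n}{b_n}-b_n's_n(\lambda'-\lambda).$$
The fraction is bounded away from zero. The left side has modulus at most $C\|\mathbf x-\mathbf x'\|$, because $\nabla F_{\mathbf b'}(\mathbf x')=0$. Consequently,
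$$\|\mathbf x-\mathbf x'\|\ge c\|\mathbf b-\mathbf b'\|\quad\text{if }\ b_2=b_2'\ \text{ or }\ \sum_ns_n(b_n-b'_n)x_n=0. \tag{7}$$
In the first case, the equation for $n=2$ gives $|\lambda'-\lambda|\le C\|\mathbf x-\mathbf x'\|$. In the second case, $\lambda'=\lambda$.

### Proof of Proposition 1

The hypotheses give $8\gamma/9\le g\le1/2$. The pilot error on the disc is therefore at most $g/8$.

*Step 1: size of the kernel.* For $|v|\le a_n$, the function $z\mapsto e^{zv}/(2\cosh a_n\sigma)$ is bounded by $1$ and is $3a_n$-Lipschitz. Since $\tilde\Phi_n(0)=1/2$, the cutoff $\chi_n$ vanishes on a disc $|z|\le r_0$, with $r_0$ depending only on $a_n$.

Let $u=a_n-v\in[0,2a_n]$ with $v\sim\tilde P_n$. Then $|\tilde\Phi_n|=|\Psi|$, where
$$\Psi(z)=\frac{\mathbb Ee^{-zu}}{1+e^{-2a_n\sigma}} .$$
For $\sigma\ge0$, the first and second partial derivatives of $\Psi$ are bounded by $CG(\sigma)$, where
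$$G(\sigma)=\mathbb E[ue^{-\sigma u}]+e^{-2a_n\sigma}.$$
We have $G\le C$ and $\int_0^\infty G\le1+1/(2a_n)$. The half-plane $\sigma<0$ is symmetric, with $u=a_n+v$. Since $\theta(|\cdot|)$ is smooth on $\mathbb C$ with compact support,
$$|\nabla\chi_n|+|\Delta\chi_n|\le Cg^{-2}G(\sigma),\qquad\int_{\mathbb R}G\le C. \tag{8}$$

The function $H$ is harmonic off the origin, so $\Delta(\chi_nH)=H\Delta\chi_n+2\nabla\chi_n\cdot\nabla H$. On each vertical line with $\sigma\neq0$, we have $\int|H|\,d\omega=\pi$. Since $|\nabla H|=|z|^{-2}$, we also have $\int_{|z|\ge r_0}|\nabla H|\,d\omega\le4/r_0$. Hence
$$\int|K_n|\,dA\le Cg^{-2}. \tag{9}$$

*Step 2: an identity for the mean.* On the open set
$$W_m=\{z:|z|<R,\ |\tilde\Phi_m(z)|>g/5\}$$
we have $|M_{P_m}/\tilde M_m-1|\le5/8$. Thus $\ell_m=\log|M_{P_m}/\tilde M_m|$ is harmonic on $W_m$, with $|\ell_m|\le1$ and $\partial_\sigma\ell_m(0)=\mu_m-\tilde\mu_m$.

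Put $\chi_{nn}=\chi_n-1$, and $\chi_{nm}=\chi_n$ for $m\ne n$. The support of $\rho\chi_{nm}$ is a compact subset of $W_m$. For $m=n$, this holds because $|\tilde\Phi_n|\ge g/4$ there. For $m\ne n$, we have $|\tilde\Phi_n|\le g/2$ there, so the definition of $g$ gives $|\tilde\Phi_m|\ge g$. In particular, $|\tilde\Phi_m|\ge g/4$ for every $m$ wherever $K_n\ne0$.

Since $H=\partial_\sigma\log|z|$, we have $\Delta H=2\pi\,\partial_\sigma\mathsf D_0$ as distributions. Therefore
$$\Delta(\rho\chi_{nm}H)=K_n+J_{nm}-2\pi\,\mathbf 1_{\{m=n\}}\partial_\sigma\mathsf D_0,$$
where $J_{nm}=\chi_{nm}H\Delta\rho+2\nabla\rho\cdot\nabla(\chi_{nm}H)$.

The function $J_{nm}$ is supported in $R/4\le|z|\le R/2$. By (8), it is bounded there by $C(R^{-3}+R^{-2}g^{-2}G(\sigma))$. Hence $\int|J_{nm}|\,dA\le Cg^{-2}/R$.

The pairing of $\Delta(\rho\chi_{nm}H)$ with the harmonic function $\ell_m$ is zero. Sum these identities over $m$, and write $M=\prod_mM_{P_m}$. This gives
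$$\Big|\mu_n-\tilde\mu_n+\frac1{2\pi}\int K_n\log\frac{|M|}{|\tilde M|}\,dA\Big|\le\frac{C}{g^2\sqrt\tau}. \tag{10}$$

*Step 3: sampling error.* Where $K_n\ne0$, the logarithm in (10) already lies in $[-N,N]$. The map $t\mapsto[\log t]_{[-N,N]}$ is $e^N$-Lipschitz. Also, $\mathbb E\hat M=M$ and $|e^{zy}|\le\prod_m2\cosh(a_m\sigma)$. So, where $K_n\neq0$,
$$\Big(\mathbb E\,\frac{|\hat M-M|^2}{|\tilde M|^2}\Big)^{1/2}\le\frac{(4/g)^N}{\sqrt\tau}.$$
Minkowski's inequality, (9), and (10) now give $(\mathbb E(\hat\mu_n-\mu_n)^2)^{1/2}\le Cg^{-N-2}\tau^{-1/2}$. ∎

### Proof of Proposition 2

Let $Q'\in\mathcal U_r(Q)$ have sensitivities $\boldsymbol\beta'$. Comparing means at $x_{\max}$ gives $\|\boldsymbol\beta'-\boldsymbol\beta\|\le Cr$. For $k\ge2$, let $\mathcal E_k$ be the event that, for every $n$:

1. $|\check\beta_n^j-\beta_n'|\le L^{-1/3}$ for all $\lfloor k/2\rfloor\le j\le k$;
2. on $|z|\le2^{k/2}$, the pilot transform $\tilde\Phi_n$ is within $\gamma^\star/50$ of the average of $\Phi_{Q_n'(x_n^j)}$ over the probes that form the pilot.

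By Hoeffding's inequality, the first condition fails with probability at most $Ck\,e^{-cL^{1/3}k}$.

The difference in the second condition is an average of at least $Lk/2$ martingale differences, each bounded and uniformly Lipschitz in $z$. Azuma's inequality on a net of $C2^k$ points bounds its failure probability by $C2^ke^{-cLk}$. Hence $\mathbb P(\mathcal E_k^c)\le C2^{-k}$ once $L_0$ is large.

On $\mathcal E_k$, step [S4] and (6) give
$$\|\mathbf x^j-\mathbf x^\star\|\le C(L^{-1/3}+r),\qquad k/2<j\le k.$$
By Assumption 2, we can take $L_0$ large and $r$ small so that this implies
$$x_n^j\ge x_n^\star/2,\qquad\|Q_n'(x_n^j)-Q_n(x_n^\star)\|_{\rm TV}\le\gamma^\star/100 .$$
The laws $Q'_n(x_n^k)$ then have margin at least $0.99\gamma^\star$. The pilots approximate their normalized transforms within $\gamma^\star/25$ on the disc.

The event $\mathcal E_k$ is determined before [S3], so Proposition 1 applies conditionally. On $\mathcal E_k$, the interval in [S4] contains $\beta_n'$, and the projection does not increase the error. Since $\mathcal B$ is bounded,
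$$\mathbb E\|\hat{\boldsymbol\beta}^k-\boldsymbol\beta'\|^2\le C2^{-k}.$$
By (6), step [S3] of epoch $k+1$ contributes at most $C$ to the regret. The probes of each epoch contribute at most $CL$. At most $1+\log_2T$ epochs begin by time $T$, which proves the first claim.

If $L=\lceil\log(k+1)\rceil$ in epoch $k$, the probe counts used above are at least $ck\log k$. The same estimates then hold for all $k$ beyond an index depending only on $Q$, and epoch $k$ costs $O(\log k)$. ∎

### Proof of Proposition 3

For $h\in[h_0,2h_0]$, replace $Q_1(x)$ by $(1-h)Q_1(x)+h\mathsf D_{-a_1}$. For small $h_0>0$, these instances lie in $\mathcal U_r(Q)$. Their sensitivities $\boldsymbol\beta^h$ differ from $\boldsymbol\beta$ only through $\beta_1^h=(1-h)\beta_1$.

Generate the mixture with independent Bernoulli($h$) coins. Given the coins, the law of the nodal history does not depend on $h$. Thus $\mathbf x(t)$ is a randomized function of $t-1$ coins, whose Fisher information is at most $Ct$.

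Let $\hat h_t$ minimize $\|\mathbf x(t)-\mathbf x^\star(\boldsymbol\beta^{h'})\|$ over $h'\in[h_0,2h_0]$. By (7),
$$|\hat h_t-h|\le C\|\mathbf x(t)-\mathbf x^\star(\boldsymbol\beta^h)\|.$$

Give $h$ a smooth prior density that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [15] states that data with Fisher information at most $I$ leave a Bayes mean squared error of at least $1/(I+I_0)$. So $\mathbb E(\hat h_t-h)^2\ge c/t$. By strong convexity, the Bayes regret is at least $c\sum_{t\le T}1/t$. ∎

### Proof of Proposition 4

Let $P_n=Q_n(x_n^\star)$, with mean $\mu_n\in(-a_n,a_n)$. After relabeling, there are points $z_j$ with $\Phi_{P_1}(z_j)\to0$ and $\Phi_{P_2}(z_j)\to0$. Throughout, $n\in\{1,2\}$, and $\Lambda_n$ is Lebesgue measure on $[-a_n,a_n]$.

*Step 1: an exact common zero.* We construct laws $P_n^\circ$, arbitrarily close to $P_n$ in total variation, with three properties: they have mean $\mu_n$, they dominate a positive multiple of $\Lambda_n$, and their transforms share a zero $\zeta$. Such a zero is necessarily nonreal.

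Suppose first that $(z_j)$ has a finite limit point $\zeta$. The functions $1$, $v$, $\operatorname{Re}e^{\zeta v}$, $\operatorname{Im}e^{\zeta v}$ are analytic and linearly independent. They remain independent in $L^2(P_n)$, because the support of $P_n$ is infinite and compact. So some $p_n$ in their span satisfies $\int fp_n\,dP_n=\int f\,d\Lambda_n$ for each of the four functions $f$. For small $t>0$, take
$$P_n^\circ=(1-tp_n)P_n+t\Lambda_n .$$

Suppose instead that $|z_j|\to\infty$. For every small $t>0$ there is $\zeta=\sigma+i\omega$ with
$$|\Phi_{P_n}(\zeta)|\le t\quad(n=1,2),\qquad\omega\ge\max\{|\sigma|,1/t\}.$$
If the real parts of the $z_j$ are bounded, take $z_j$ or $\bar z_j$ with $j$ large. Otherwise, by (1), both laws lack an atom at the same end. We then choose first $|\sigma|$ and afterwards $\omega$ large.

The transform $A$ of $P_n+t\Lambda_n$ at $\zeta$ satisfies $|A|\le Cte^{a_n|\sigma|}$, with $C$ independent of $t$. Consider an endpoint at which $\sigma v$ is largest. If $A\neq0$, some $v_0\in[-a_n,a_n]$ within $2\pi/\omega$ of that endpoint makes $e^{\zeta v_0}$ a negative multiple of $A$. Moreover, $|e^{\zeta v_0}|\ge e^{a_n|\sigma|-2\pi}$. An atom of mass $O(t)$ at $v_0$ therefore cancels $A$. Normalizing gives a law within $O(t)$ of $P_n$ whose transform vanishes at $\zeta$.

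It remains to restore the mean. Any two points at distance $\pi/\omega$ carry a law whose transform vanishes at $\zeta$. Place such a pair next to the appropriate endpoint. Since $|\mu_n|<a_n$, mixing it in with weight $O(t)$ restores the mean $\mu_n$.

*Step 2: a direction that the meter cannot see.* Fix $\varepsilon=\min\{r,1\}/4$, and fix laws from Step 1 with $\|P_n^\circ-P_n\|_{\rm TV}\le\varepsilon$. By Fubini's theorem, $M_{P_n^\circ}(z)/(z-\zeta)$ is the transform of the bounded function
$$u\mapsto\int_{(u,a_n]}e^{\zeta(v-u)}\,dP_n^\circ(v),\qquad |u|\le a_n.$$
By partial fractions, there is thus a real signed measure $\nu_n$ on $[-a_n,a_n]$ with bounded density and transform
$$\frac{|\zeta|^2z}{(z-\zeta)(z-\bar\zeta)}\,M_{P_n^\circ}(z).$$
It has mass $0$ and first moment $1$, and $|\nu_n|\le CP_n^\circ$. Comparing transforms gives
$$\nu_1*P_2^\circ=P_1^\circ*\nu_2. \tag{11}$$

*Step 3: two instances.* For small $h\ge0$, set
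$$\boldsymbol\beta^h=\boldsymbol\beta+h\Big(\frac{\mathbf e_1}{s_1x_1^\star}-\frac{\mathbf e_2}{s_2x_2^\star}\Big),\qquad t_n^h(x)=s_n(\beta_n^hx-\beta_nx_n^\star).$$
Let $O_n^h(x)$ be the law on $\{\pm a_n\}$ that gives mass $\big(\beta_n+(\beta_n^h-\beta_n)/\varepsilon\big)x/\delta_n$ to $a_n$. With $\phi_n(x)=\theta(|x-x_n^\star|/\iota)$, define
$$Q_n^h(x)=\phi_n(x)\big[P_n^\circ+t_n^h(x)\nu_n\big]+(1-\phi_n(x))\big[(1-\varepsilon)Q_n(x)+\varepsilon O_n^h(x)\big].$$
The other nodes are unchanged. Both brackets have mean $-a_n+s_n\beta_n^hx$.

Fix $\iota>0$ small. For all small $h$, we then have $|t_n^h|\,|\nu_n|\le P_n^\circ/2$ wherever $\phi_n>0$. Together with Assumption 2, this shows that $Q^h$ is an instance in $\mathcal U_r(Q)$.

Let $Y^h_{\mathbf x}$ be the law of $y$ under $Q^h$ at prices $\mathbf x$. We claim that, as measures,
$$|Y^h_{\mathbf x}-Y^0_{\mathbf x}|\le C\big(h\|\mathbf x-\mathbf x^\star\|+h^2\big)\,Y^0_{\mathbf x}. \tag{12}$$
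Since $0<\beta_n<\bar\beta_n$, the construction gives $|Q_n^h(x)-Q_n^0(x)|\le Ch\,Q_n^0(x)$ for all $x$. This proves (12) when $\|\mathbf x-\mathbf x^\star\|\ge\iota/4$.

Otherwise $\phi_1=\phi_2=1$. By (11), the law of $v_1+v_2$ is then
$$P_1^\circ*P_2^\circ+(t_1^h+t_2^h)\,\nu_1*P_2^\circ+t_1^ht_2^h\,\nu_1*\nu_2 .$$
Compared with $h=0$, the sum $t_1^h+t_2^h$ changes by $h(x_1/x_1^\star-x_2/x_2^\star)=O(h\|\mathbf x-\mathbf x^\star\|)$. The product $t_1^ht_2^h$ changes by $O(h\|\mathbf x-\mathbf x^\star\|+h^2)$. Both signed measures are dominated by $C\,Q_1^0(x_1)*Q_2^0(x_2)$. Convolving with the laws of the other nodes proves (12).

*Step 4: testing.* Let $\mathbb P^h$ be the law of the history under a given policy and $Q^h$. We use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. Then (12), the chain rule, and strong convexity give
$$\mathrm{KL}(\mathbb P^0\|\mathbb P^h)\le C_1\big(h^2\,\mathrm{Reg}_T(Q^0)+Th^4\big).$$
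Take $h=T^{-1/4}$. If $\mathrm{Reg}_T(Q^0)>\sqrt T$, there is nothing to prove. Otherwise the divergence is at most $2C_1$.

By the second case of (7), $\varrho=\|\mathbf x^\star(\boldsymbol\beta^h)-\mathbf x^\star\|\ge ch$. The Bretagnolle–Huber inequality [16, Thm. 14.2] states that $\mathbb P^0(\mathcal A)+\mathbb P^h(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P^0\|\mathbb P^h)}$ for every event $\mathcal A$. Apply it to $\{\|\mathbf x(t)-\mathbf x^\star\|\ge\varrho/2\}$ and sum over $t$:
$$\mathrm{Reg}_T(Q^0)+\mathrm{Reg}_T(Q^h)\ge\frac{\kappa\varrho^2T}{16}\,e^{-2C_1}\ge c\sqrt T.\qquad∎$$

### Proof of Proposition 5

The margin is Lipschitz in total variation, so the set of coprime tuples is open.

For $P_n\in\mathcal S_n$, put $\sigma_n=(2a_n)^{-1}\log(q_n^-/q_n^+)$. Suppose that $\Phi_{P_n}(z_j)\to0$ and $|z_j|\to\infty$. By (1), the real parts of the $z_j$ are bounded. The Riemann–Lebesgue lemma, which is uniform for bounded real parts, gives $q_n^+e^{a_nz_j}+q_n^-e^{-a_nz_j}\to0$. Hence $\operatorname{Re}z_j\to\sigma_n$. A tuple is therefore coprime whenever the $\sigma_n$ are distinct and no two transforms share a zero.

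The set $\mathcal S_n$ is convex. It is open in the complete metric space obtained by allowing $q_n^\pm=0$, so it is a Baire space.

For fixed $z$, the linear condition $M_P(z)=0$ defines a closed subset of $\mathcal S_n$. The condition fails for a member of $\mathcal S_n$ with nearly all its mass close to $\mu_n$. Mixing with that member shows that the subset is nowhere dense. The same holds for the linear condition $q_n^-=e^{2a_n\sigma}q_n^+$ with $\sigma$ fixed, since the two small atoms of that member can have any ratio.

Now choose $P_1,\dots,P_N$ in turn. Each must avoid the countably many zeros and the finitely many values $\sigma_m$ of its predecessors. By Baire's theorem, such choices are dense. ∎

## References

[1] G. Cavraro, A. Bernstein, and E. Dall'Anese, "Demand response under stochastic, price-dependent user behavior," arXiv:2603.15983, 2026.

[2] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *Proc. ICML*, 2020.

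[3] P. Li, H. Wang, and B. Zhang, "A distributed online pricing strategy for demand response programs," arXiv:1702.05551, 2017.

[4] K. Khezeli and E. Bitar, "Risk-sensitive learning and pricing for demand response," arXiv:1611.07098, 2016.

[5] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, vol. 62, 2014.

[6] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, 2012.

[7] M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner, "Regret minimization with performative feedback," arXiv:2202.00628, 2022.

[8] Z. Jiang, F. Dörfler, and S. Bolognani, "Incentive-based load curtailment with limited information: A bilevel zeroth-order learning approach," arXiv:2605.26796, 2026.

[9] J. Yu, Z. He, W. Wang, C. N. Jones, F. Dörfler, and H. Cai, "Load management of distribution systems via online dynamic pricing," arXiv:2605.26901, 2026.

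[10] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. AMS, 1977.

[11] R. G. Lane and R. H. T. Bates, "Automatic multidimensional deconvolution," *J. Opt. Soc. Am. A*, vol. 4, 1987.

[12] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, 2022.

[13] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[14] V. L. Girko, "Circular law," *Theory Probab. Appl.*, vol. 29, 1985.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.
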